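# Minimax Average Bellman Error Minimization Is Rate Optimal Inside the Hölder Ball and Slow on Its Boundary

Claude

*Autonomous unpublished manuscript*

***Abstract*— Minimax average Bellman error minimization evaluates a policy by solving a bilinear game between candidate value functions and test functions. Its known error bounds lose a square root, and the usual remedy is to add a quadratic stabilizer. We ask whether the loss belongs to the estimator or to its analysis. Let the candidates and the tests range over Hölder balls of smoothness ζ > 0 and τ > d/2. If the true action-value function lies strictly inside the candidate ball, the unstabilized estimator attains the minimax rate $n^{-\zeta/(2\zeta+d)}$ from one α-mixing trajectory. There is no logarithmic factor, and no parameter depends on n. Bellman completeness suffices for this, and it can be dropped when the tests are smooth enough relative to the one-step distribution shift. If the truth may lie on the boundary and ζ > d/2, the exact worst-case rate falls to $n^{-\zeta/(2\zeta+2\tau)}$. For equal smoothness this is $n^{-1/4}$, however large ζ is. The upper bounds follow by exchanging the order of play in the empirical game. They extend to policy iteration and yield efficient plug-in estimates of policy values.**

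***Index Terms*— α-mixing, approximate policy iteration, average Bellman error, duality, Hölder class, minimax rate.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $a\lesssim b$, $a\asymp b$ | $a\le Cb$ for a constant $C$; $a\lesssim b\lesssim a$. |
| $\lVert f\rVert_p$, $\lVert f\rVert_\infty$ | Norm of $L^p(\mu)$; supremum norm. |
| $\langle f,y\rangle_n$, $\lVert f\rVert_{p,n}$ | $n^{-1}\sum_i f(Z_i)y_i$; empirical $L^p$ norm. |
| $q$, $r_n$ | $1+\tau/\zeta$; $n^{-\zeta/(2\zeta+d)}$. |
| $h_n$ | Smallest dyadic number $2^{-j}$ that is at least $n^{-1/(2\zeta+d)}$. |
| $\sigma_h$ | $(nh^d)^{-1/2}$, so that $\sigma_{h_n}\le h_n^\zeta\asymp r_n$. |

## I. INTRODUCTION

A single transition gives a biased estimate of the squared Bellman residual, but an unbiased estimate of the residual multiplied by a test function. This motivates minimizing the largest average Bellman error over a class of tests [2], [3]. Kang et al. [1] use this principle in policy iteration. They take the candidate class and the test class to be the same Hölder ball and approximate both by neural networks. Under Bellman completeness, their rate is at best $r_n^{1/2}$, whereas the optimal rate of nonparametric regression is $r_n$ [4].

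The square root arises because the loss controls the *squared* residual and is itself bounded by a uniform deviation of order at least $n^{-1/2}$. No such argument can pass $n^{-1/4}$. The fast rates we know of concern other estimators. Antos et al. [5], Dikkala et al. [6], and Uehara et al. [7] use objectives that are quadratic in the test function, together with completeness-type conditions. Chen and Qi [8] attain $r_n$ by two-stage least squares on a tuned sieve, assuming β-mixing and bounded transition densities. Chen et al. [9] avoid completeness with the help of diffusion models.

We ask a question that seems to have been passed over: *how accurate is the solution of the original game, with one Hölder ball played against another?* The answer depends on whether the true function $Q^\pi$ touches the boundary of the candidate ball.

1. **Inside the ball, the estimator attains $r_n$** (Theorem 2). This includes $\zeta\le d/2$, where the general guarantees for least squares are suboptimal [10].
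2. **Smoother tests can replace completeness.** It suffices that $\gamma^{1+\tau/\zeta}$ times the one-step concentration coefficient be less than one. With finitely many actions, this always holds for large $\tau$.
3. **On the boundary, the slow rate is real** (Theorem 3). It occurs on policy, under completeness, and for an infinitely differentiable $Q^\pi$. In the same example, enlarging the radius by one percent restores $r_n$.

The key quantity is the optimal value of the empirical game. If the test is chosen first, the candidate can use the unused radius to cancel all noise at scales above $h_n$. By the minimax theorem, one candidate does so against all tests at once, and the value is $o(n^{-1/2})$.

Several ingredients have precedents. Nickl [11] uses an interior-point condition to show that a nonparametric likelihood estimator nearly solves its score equations. Offset suprema appear in [12], and in [13] they are combined with duality to analyze minimax linear weights. Our adapted partitions resemble those in [14]. To our knowledge, the fast rate for the unstabilized game and its failure on the boundary are new.

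Sections II and III fix the model and the estimator. Section IV analyzes the game, Section V gives the error bounds, and Section VI concludes. All proofs are in the Appendix.

## II. BACKGROUND

### A. Markov Decision Process

Consider a Markov decision process (MDP) with transition kernel $P$, discount $\gamma\in[0,1)$, and rewards bounded in absolute value by $R_{\max}$. The state-action space is
$$\mathcal Z=\mathcal X\times\mathcal A=[0,1]^d\times\{1,\dots,M\}.$$
The action consists of the label and possibly some of the coordinates. The case $M=1$ is the space used in [1].

We observe a stationary trajectory $(X_i,A_i,R_i,X_{i+1})_{i=1}^n$ of a behavior policy, and write $Z_i=(X_i,A_i)\sim\mu$. Two conditions hold throughout.

- The tuples are α-mixing with $\alpha_m\le\bar\alpha\exp(-am^\eta)$ for some $\bar\alpha,a,\eta>0$.
- The density of $\mu$ with respect to the uniform law lies in $[\Lambda^{-1},\Lambda]$. This is stronger than the absolute continuity assumed in [1].

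For a policy $\pi$, put $f(x,\pi)=\int f(x,a)\pi(da|x)$ and
$$P^\pi f(z)=\int f(x',\pi)P(dx'|z),\qquad \mathcal T^\pi f=\mathbb E[R\mid\cdot\,]+\gamma P^\pi f.$$
The fixed point of $\mathcal T^\pi$ is $Q^\pi$, and $Q^*=Q^{\pi^*}$ for an optimal policy $\pi^*$. The concentration coefficients are
$$c_\pi=\Big\|\frac{d(\mu P^\pi)}{d\mu}\Big\|_\infty,\qquad c_{\nu,\mu}(m)=\sup_{\pi_1,\dots,\pi_m}\Big\|\frac{d(\nu P^{\pi_1}\cdots P^{\pi_m})}{d\mu}\Big\|_\infty .$$

### B. Hölder Classes

Write $s=k+r$ with $k\in\mathbb N_0$ and $r\in(0,1]$. Let $\|f\|_{[s]}$ be the least number that bounds, on each copy of the cube, all partial derivatives of order at most $k$ and the $r$-Hölder constants of those of order $k$. The ball $\mathcal H^s(B)=\{f:\|f\|_{[s]}\le B\}$ is convex, symmetric, and compact in the supremum norm.

We use three standard facts.

- **(H1)** $\mathcal H^s(1)$ has a supremum-norm $\ell^s$-net of log-cardinality $\lesssim\ell^{-d}$ [15, Th. 2.7.1].
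- **(H2)** If $t\ge s$, $\ell\le1$, and $f\in\mathcal H^s(1)$, then some $g$ satisfies $\|g-f\|_\infty\lesssim\ell^s$ and $\|g\|_{[t]}\lesssim\ell^{s-t}$. To obtain $g$, extend $f$ and convolve with a higher-order kernel of width $\ell$.
- **(H3)** If $t<s$, then $\mathcal H^s(1)$ is compact in $\|\cdot\|_{[t]}$. Its elements extend to 3-periodic functions with bounded $L^2$-Sobolev norms of order $t$.

## III. MINIMAX APPROXIMATE POLICY ITERATION

Fix $\zeta>0$, $\tau>d/2$, $B>0$, and a policy $\pi$. Define
$$(Df)_i=f(Z_i)-\gamma f(X_{i+1},\pi),\qquad \widehat{\mathcal L}(Q,O)=\langle O,DQ-R\rangle_n .$$
The estimator is any measurable choice of
$$\widehat Q\in\operatorname*{argmin}_{Q\in\mathcal H^\zeta(B)}\widehat{\mathcal L}_\tau(Q),\qquad \widehat{\mathcal L}_\tau(Q)=\max_{O\in\mathcal H^\tau(1)}|\widehat{\mathcal L}(Q,O)|. \tag{1}$$
The radius of the test ball does not affect $\widehat Q$. Thus $\tau=\zeta$ is the case of equal classes.

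**Algorithm 1.** Start from a policy $\pi_1$. For $j=1,\dots,J-1$, draw an independent trajectory, compute $Q_j$ by (1) with $\pi=\pi_j$, and let $\pi_{j+1}$ be greedy for $Q_j$. Return $\pi_J$.

Some of our bounds use one of the following conditions. None needs both.

*Assumption 1 (Smooth Tests):* $\gamma c_\pi^{1/q}\le\bar\gamma<1$, where $q=1+\tau/\zeta$.

*Assumption 2 (Completeness):* $\tau\ge\zeta$, and $\mathcal T^\pi$ maps $\mathcal H^\zeta(B)$ into $\mathcal H^\zeta(B')$.

On policy, $c_\pi=1$ and Assumption 1 holds for every $\tau$. If $\mathcal A=\{1,\dots,M\}$, stationarity gives $c_\pi\le M\Lambda^2$. In that case a large enough $\tau$ satisfies Assumption 1 for all policies and all dynamics.

Constants may depend on $d,M,\zeta,\tau,B,R_{\max},\gamma,\Lambda$, on the mixing parameters, and on $\bar\gamma$ or $B'$ when the corresponding assumption is used. They do not otherwise depend on the MDP or the policy.

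## IV. ERROR ANALYSIS

The variables $\xi_i=R_i-(DQ^\pi)_i$ are bounded and have mean zero given $Z_i$ and the past. In terms of them,
$$\widehat{\mathcal L}(Q^\pi+e,O)=\langle O,De\rangle_n-\langle O,\xi\rangle_n. \tag{2}$$
We study the two terms separately.

### A. Statistical Error

Let $\mu_n$ be the empirical law of the $Z_i$. Put $\mu'=\mu P^\pi$, and define its empirical version by $\mu_n'(f)=n^{-1}\sum_if(X_{i+1},\pi)$.

*Lemma 1:* Let $\Omega$ be the event that every dyadic cube $I$ of side at least $h_n/\log n$ satisfies
$$|\mu_n(I)-\mu(I)|\le\frac{\mu(I)}{\log n},\qquad \mu_n'(I)\le\mu'(I)+\frac{\mu(I)+\mu'(I)}{\log n}.$$
Then $\mathbb P(\Omega^c)\le C_kn^{-k}$ for every $k$.

*Lemma 2:* For $b>0$ and dyadic $h\in[h_n,1]$, put
$$S(h,b)=\sup_{O\in\mathcal H^\tau(1)}\big\{|\langle O,\xi\rangle_n|-b\sigma_h\|O\|_1\big\}.$$
Then $\mathbb ES(h,b)\le C_b\sigma_hh^\tau$.

### B. Responses of the Two Players

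Part (a) of the next lemma gives a candidate that responds to a test. Parts (b) and (c) give a test that responds to a candidate.

*Lemma 3:* There is a constant $K$ such that the following hold on $\Omega$ for all large $n$.

(a) Let $h\in[h_n,1]$ be dyadic, $O\in\mathcal H^\tau(1)$, and $\|O\|_1\ge Kh^\tau$. Then some $f$ satisfies
$$\|f\|_{[\zeta]}\le Kh^{-\zeta},\qquad \langle O,Df\rangle_n\ge\tfrac{1-\gamma}2\|O\|_1 .$$

(b) Let $e\in\mathcal H^\zeta(1)$ and $\|e\|_\infty\ge Kh_n^\zeta$. Then some $O\in\mathcal H^\tau(K)$ satisfies
$$\|O\|_1\ge K^{-1}\|e\|_\infty^{(\tau+d)/\zeta},\qquad \langle O,De\rangle_n\ge\tfrac{1-\gamma}2\|O\|_1\|e\|_\infty .$$

(c) Under Assumption 1, let $e\in\mathcal H^\zeta(1)$ and $\|e\|_q\ge Kh_n^\zeta$. Then some $O\in\mathcal H^\tau(K)$ satisfies
$$\|O\|_1\le K\|e\|_q^{q-1},\qquad \langle O,De\rangle_n\ge\tfrac{1-\bar\gamma}2\|e\|_q^q .$$

(d) Every $f\in\mathcal H^\zeta(1)$ satisfies $\|f\|_2\le2\|f\|_{2,n}+Kh_n^\zeta$.

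### C. Value of the Game

Write $v_n=\widehat{\mathcal L}_\tau(\widehat Q)$. The following bound uses neither Assumption 1 nor Assumption 2.

*Theorem 1:* If $Q^\pi\in\mathcal H^\zeta((1-\delta)B)$ with $\delta\in[0,1]$, then, uniformly in $\delta$,
$$\mathbb Ev_n\lesssim n^{-1/2}\,(1+\delta^2n)^{-\frac{\tau-d/2}{2\zeta+d}} .$$
In particular, $\mathbb Ev_n\lesssim r_n^q=o(n^{-1/2})$ for fixed $\delta>0$.

A small loss implies a small error.

*Proposition 1:* Let $Q^\pi\in\mathcal H^\zeta(B)$, and let $\widetilde Q$ be any estimator with values in $\mathcal H^\zeta(B)$. Put $\bar v=\mathbb E\widehat{\mathcal L}_\tau(\widetilde Q)+h_n^{\zeta+\tau}$.

(a) $\mathbb E\|\widetilde Q-Q^\pi\|_\infty\lesssim\bar v^{\zeta/(\zeta+\tau+d)}$.

(b) Under Assumption 1, $\mathbb E\|\widetilde Q-Q^\pi\|_q\lesssim\bar v^{1/q}$.

(c) Under Assumption 2, $\mathbb E\|\widetilde Q-\mathcal T^\pi\widetilde Q\|_2\lesssim\bar v^{1/q}$.

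## V. NONASYMPTOTIC ERROR BOUNDS

*Theorem 2 (Interior):* Fix $\delta>0$ and let $Q^\pi\in\mathcal H^\zeta((1-\delta)B)$. The following bounds hold with constants that also depend on $\delta$.

(a) $\mathbb E\|\widehat Q-Q^\pi\|_\infty\lesssim r_n^{(\zeta+\tau)/(\zeta+\tau+d)}$.

(b) Under Assumption 1, $\mathbb E\|\widehat Q-Q^\pi\|_q\lesssim r_n$.

(c) Under Assumption 2, $\mathbb E\|\widehat Q-\mathcal T^\pi\widehat Q\|_2\lesssim r_n$.

For $\delta=0$, the same statements hold with $n^{-\zeta/(2\zeta+2\tau)}$ in place of $r_n$.

No estimator improves on $r_n$, because the model contains nonparametric regression [4], [8]. The slower rate for $\delta=0$ is exact for the estimator (1).

*Theorem 3 (Boundary):* Let $\zeta,\tau>d/2$, $\gamma\in(0,1)$, and $B>0$. There are $c>0$ and a function $Q_0\in\mathcal H^\zeta(B)\cap C^\infty$ with the following property. For every large $n$, there is an MDP with one action and $Q^\pi=Q_0$ in which, for any choice of minimizer,
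$$\mathbb P\Big(\|\widehat Q-Q^\pi\|_1\ge c\,n^{-\zeta/(2\zeta+2\tau)}\Big)\ge c .$$
The same lower bound holds for $\|\widehat Q-\mathcal T^\pi\widehat Q\|_1$. In these MDPs:

- rewards lie in $[0,2B]$ and transition densities lie in $[1/2,3/2]$;
- $\mu$ is uniform and $c_{\mu,\mu}(m)=1$ for all $m$;
- $\mathcal T^\pi$ maps all functions bounded by $B$ into one fixed ball $\mathcal H^\zeta(B')$.

*Remark 1:* In the example, the constraint $Q\le B$ stops the estimator from fitting one low-frequency component of the noise directly. The transition kernel lets it fit that component indirectly, through a much larger oscillation elsewhere. Smooth tests barely detect the oscillation, so the estimator adopts it.

*Corollary 1 (Policy Iteration):* Fix $\delta>0$. Suppose that $Q^\pi\in\mathcal H^\zeta((1-\delta)B)$ for every policy that Algorithm 1 can visit.

(a) $\mathbb E\|Q^*-Q^{\pi_J}\|_\infty\lesssim r_n^{(\zeta+\tau)/(\zeta+\tau+d)}+\gamma^{J-1}$.

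(b) If $\gamma c_{\mu,\mu}(1)^{1/q}\le\bar\gamma<1$, then $\mathbb E\|Q^*-Q^{\pi_J}\|_q\lesssim r_n+\gamma^{J-1}$.

(c) If these policies satisfy Assumption 2, then
$$\mathbb E\|Q^*-Q^{\pi_J}\|_{L^2(\nu)}\lesssim r_n\sum_{m\ge1}m\gamma^mc_{\nu,\mu}(m)^{1/2}+\gamma^{J-1}.$$

The series in (c) converges under the concentrability condition of [1]. When $\tau=\zeta$, even part (a) is faster than $r_n^{1/2}$, and it needs neither completeness nor concentration coefficients.

*Corollary 2 (Plug-In Efficiency):* Let $\zeta>d/2$ and $\|Q^\pi\|_{[\zeta]}<B$. Let $\nu$ be a law on $\mathcal Z$ such that $\sum_{m\ge0}\gamma^m\nu(P^\pi)^m=w\mu$ with $\|w\|_{[\tau]}<\infty$. Then
$$\sqrt n\,\big(\nu(\widehat Q)-\nu(Q^\pi)\big)\Rightarrow N\big(0,\ \mathbb E[w(Z_1)^2\xi_1^2]\big).$$

This variance is the efficiency bound of [16]. It is attained here without estimating $w$ and without undersmoothing.

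*Remark 2 (Networks):* Replace the two balls in (1) by network classes at supremum-norm Hausdorff distance at most $\epsilon\le r_n^q$ from them. The resulting minimizer is within $\epsilon$ of an element of $\mathcal H^\zeta(B)$ whose loss is at most $v_n+C\epsilon$. By Proposition 1, Theorem 2 remains true, however wide or deep the networks are. We make no claim about network classes constrained only in supremum norm.

## VI. CONCLUSION

Over Hölder balls, the minimax average Bellman error needs no stabilizer to be rate optimal. It needs slack in the radius and sufficiently smooth tests. Without slack, the square-root loss can really occur.

We have not tracked the dependence of the constants on $d$, $\tau$, or $1-\gamma$. The exact rate remains open for $\tau\le d/2$, for the boundary when $\zeta\le d/2$, and for slack that vanishes more slowly than $n^{-1/2}$. We also do not know whether Theorem 2(a) is sharp.

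## APPENDIX

All upper bounds are trivial for bounded $n$, so we take $n$ large. We use the inequalities of Rosenthal and Burkholder and the martingale central limit theorem. We also use the bound $|\mathrm{Cov}(U,V)|\le4\alpha_m$ for variables bounded by one and separated by $m$ steps. All of these are in [17].

### A. Proof of Lemma 1

Fix $I$. Each of the two statements concerns an average of variables $U_i\in[0,1]$ with mean at most $p$, where $p=\mu(I)$ or $p=\mu(I)+\mu'(I)$. With $\theta=\zeta/(2\zeta+d)$, we have $np\ge n^\theta$.

Split the indices into residue classes modulo $g=\lceil n^{\theta/2}\rceil$, and expand the $2k$th moment of the centered sum over one class. There are at most $n^{2k}$ terms. Each differs from its value under independence by at most $8k\alpha_g$. Since $n^{2k}\alpha_g$ is bounded, Rosenthal's inequality bounds the moment by $C_k(np/g)^k$. Minkowski's inequality then gives
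$$\Big\|\sum_i(U_i-\mathbb EU_i)\Big\|_{L^{2k}(\mathbb P)}\le C_k\sqrt{npg}\le C_k'\,np\,n^{-\theta/4}.$$
Apply Markov's inequality and a union bound over the $O(n)$ cubes, with $k$ as large as needed. □

### B. Proof of Lemma 2

For dyadic $\ell$, let $\Pi_\ell$ be the Lebesgue-orthogonal projection onto piecewise polynomials of degree at most $\lceil\tau\rceil$ on the dyadic cubes of side $\ell$. Put $\Pi_2=0$. These projections are uniformly bounded on $L^1$ and $L^\infty$. By Taylor's theorem, $\|O-\Pi_\ell O\|_\infty\lesssim\ell^\tau$ for $O\in\mathcal H^\tau(1)$.

Write $(\Pi_\ell-\Pi_{2\ell})O=\sum_\varphi\beta_\varphi\varphi$, where $\varphi$ runs over the $O(\ell^{-d})$ rescaled monomials supported on single cubes. Then
$$|\beta_\varphi|\lesssim\ell^\tau,\qquad \ell^d\sum_\varphi|\beta_\varphi|\lesssim\|O\|_1. \tag{3}$$
Level $\ell$ contributes $\ell^d\sum_\varphi\beta_\varphi U_\varphi$ to $\langle O,\xi\rangle_n$, where $U_\varphi=\ell^{-d}\langle\varphi,\xi\rangle_n$.

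*Fine levels.* Orthogonality of martingale differences gives $\mathbb EU_\varphi^2\lesssim\sigma_\ell^2$. Since $\tau>d/2$, for every dyadic $h\le1$,
$$\mathbb E\sup_{O\in\mathcal H^\tau(1)}|\langle O-\Pi_hO,\xi\rangle_n|\lesssim\sum_{\ell<h}\ell^\tau\sigma_\ell\lesssim h^\tau\sigma_h. \tag{4}$$

*Coarse levels.* Let $\ell\ge h\ge h_n$, and fix $k\ge2$ with $kd/4>\tau$. Let $I$ be the cube supporting $\varphi$. Burkholder's inequality and Lemma 1 give
$$\mathbb E|U_\varphi|^k\lesssim(n\ell^d)^{-k}\,\mathbb E(n\mu_n(I))^{k/2}\lesssim\sigma_\ell^k=\sigma_h^k(h/\ell)^{kd/2}.$$
Put $t_\ell=b'\sigma_h(h/\ell)^{d/4}$ and use $|U_\varphi|\le t_\ell+|U_\varphi|^k/t_\ell^{k-1}$.

By the second bound in (3), the terms $t_\ell$ contribute at most $Cb'\sigma_h\|O\|_1$ in total. Choose $b'=b/C$. By the first bound in (3), the supremum of the remaining terms has expectation at most
$$C_b\sum_{\ell\ge h}\ell^\tau\sigma_h(h/\ell)^{kd/4}\le C_b'\,h^\tau\sigma_h .$$
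Together with (4), this proves the lemma. □

### C. Preliminary Lemma for Lemma 3

Let $\ell_I$ be the side of a cube $I$. Given a function $f$ and a partition into cubes, let $\omega$ be the step function whose value on $I$ is $\sup_If-\inf_If$.

*Lemma A.1:* Let $s>0$ and $\epsilon\in(0,1)$. There is $K_0$ such that, for every $f\in\mathcal H^s(1)$ and every dyadic $h\le1$, some partition into dyadic cubes satisfies
$$\ell_I\ge h/K_0,\qquad \sup_I|f|\le K_0\ell_I^s,\qquad \|\omega\|_p\le\epsilon\|f\|_p+K_0h^s\quad(1\le p\le\infty).$$

*Proof:* Let $m_I$ be the $\mu$-average of $|f|$ on $I$. On $I$, the function $f$ is within $C\ell_I^s$ of a Taylor polynomial $T$. Equivalence of norms on polynomials gives
$$\sup_I|T|+\ell_I\sup_I|\nabla T|\lesssim m_I+\ell_I^s .$$
Hence there is $C_0\ge1$ such that, for every subcube $I'$ of side $\kappa\ell_I$,
$$\sup_I|f|\le C_0(m_I+\ell_I^s),\qquad \sup_{I'}f-\inf_{I'}f\le C_0(\kappa m_I+\ell_I^s). \tag{5}$$

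Choose a dyadic $\kappa\le\epsilon/(2C_0)$. Starting from the unit cubes, split $I$ into its $2^d$ children whenever $\ell_I>h$ and $\kappa m_I<\ell_I^s$. A terminal cube satisfies $\ell_I^s\le\kappa m_I+h^s$. It also satisfies
$$\sup_I|f|\le C_0(1+\kappa^{-1})(2\ell_I)^s .$$
This is trivial for a unit cube, and otherwise follows from (5) applied to the parent.

Now divide each terminal cube $I$ into cubes of side $\kappa\ell_I$. By (5), $\omega\le\epsilon m_I+C_0h^s$ on $I$. Conditional expectation contracts every $L^p(\mu)$ norm, which gives the last claim. □

### D. Proof of Lemma 3

Let $\epsilon$ be small. Suppose that $f\in\mathcal H^s(1)$, $h\ge h_n$, and $\|f\|_p\ge K_0h^s/\epsilon$. Take the partition of Lemma A.1. Let $f_I$ be the value of $f$ at the center of $I$, and let $\bar f$ be the corresponding step function. Then
$$|f-\bar f|\le\omega,\qquad \|\omega\|_p\le2\epsilon\|f\|_p. \tag{6}$$

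Fix a smooth $\chi$ with $0\le\chi\le1$ that is supported in the open unit cube and equals one on $[\kappa',1-\kappa']^d$. Let $\chi_I$ be its rescaling to $I$. Choose the dyadic number $\kappa'$ so small that the inner cube always carries at least $(1-\epsilon)\mu(I)$. On $\Omega$, for large $n$,
$$\mu_n(\chi_I)\ge(1-2\epsilon)\mu(I),\quad \mu_n(I)\le(1+\epsilon)\mu(I),\quad \mu_n'(I)\le(1+\epsilon)c_\pi\mu(I). \tag{7}$$
Because the supports are disjoint and lie inside the cubes,
$$\Big\|\sum_Ib_I\chi_I\Big\|_{[t]}\le C_{\epsilon,t}\max_I|b_I|\ell_I^{-t}. \tag{8}$$

For $p<\infty$, define
$$g=\sum_I\operatorname{sgn}(f_I)|f_I|^{p-1}\chi_I .$$
Then $|g|\le|\bar f|^{p-1}$. By (7) and Hölder's inequality,
$$\langle g,f\rangle_n\ge(1-2\epsilon)\|\bar f\|_p^p-\|\bar f\|_{p,n}^{p-1}\|\omega\|_{p,n}.$$
Apply (7) to the step functions $\bar f$ and $\omega$, and use (6). With $C$ depending only on $p$, we obtain
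$$\begin{aligned}
&\langle g,f\rangle_n\ge(1-C\epsilon)\|f\|_p^p, &&|\langle g,y\rangle_n|\le(1+C\epsilon)\|f\|_p^{p-1}\|y\|_{p,n}\ \text{ for all }y,\\
&\big|\|f\|_{p,n}-\|f\|_p\big|\le C\epsilon\|f\|_p, &&\|f\|_{L^p(\mu_n')}\le(1+C\epsilon)c_\pi^{1/p}\|f\|_p .
\end{aligned} \tag{9}$$

(a) Apply the construction to $O$ with $s=\tau$ and $p=1$. Then $|g|\le1$, and (8) gives $\|g\|_{[\zeta]}\lesssim h^{-\zeta}$. Moreover,
$$\langle O,Dg\rangle_n\ge\langle O,g\rangle_n-\gamma\|O\|_{1,n}\ge(1-\gamma-2C\epsilon)\|O\|_1 .$$

(b) Apply the construction to $e$ with $s=\zeta$ and $p=\infty$. Choose $I$ with $\sup_I|e|=\|e\|_\infty$. By (6), for one choice of sign,
$$\pm(De)_i\ge(1-2\epsilon-\gamma)\|e\|_\infty\quad\text{whenever }Z_i\in I.$$
Take $O=\pm\ell_I^\tau\chi_I$. The claims follow from (7), (8), and $\ell_I^\zeta\ge\|e\|_\infty/K_0$.

(c) Apply the construction to $e$ with $s=\zeta$ and $p=q$, and take $O=g$. Since $|e_I|^{q-1}\lesssim\ell_I^{\zeta(q-1)}=\ell_I^\tau$, (8) gives $\|O\|_{[\tau]}\lesssim1$. Also $\|O\|_1\le\|\bar e\|_q^{q-1}\lesssim\|e\|_q^{q-1}$. By Jensen's inequality, the vector $y_i=e(X_{i+1},\pi)$ satisfies $\|y\|_{q,n}\le\|e\|_{L^q(\mu_n')}$. Hence (9) gives
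$$\langle O,De\rangle_n\ge\big(1-C\epsilon-\bar\gamma(1+C\epsilon)^2\big)\|e\|_q^q .$$

(d) Use the third bound in (9) with $p=2$.

It remains to fix $\epsilon$ small enough and then $K$ large enough. □

### E. Proof of Theorem 1

If $\delta^2n\le1$, then $v_n\le\widehat{\mathcal L}_\tau(Q^\pi)\le S(1,1)+n^{-1/2}$, and Lemma 2 gives the result.

Otherwise, let $h$ be the smallest dyadic number that is at least $(\delta^2n)^{-1/(2\zeta+d)}$. Then $h\in[h_n,1]$ and $\sigma_h\le\delta h^\zeta$.

The loss is affine in each of the vectors $DQ$ and $(O(Z_i))_i$, and both range over compact convex subsets of $\mathbb R^n$. Symmetry of the test ball removes the absolute value. The minimax theorem therefore gives
$$v_n=\max_{O\in\mathcal H^\tau(1)}\ \min_{Q\in\mathcal H^\zeta(B)}\widehat{\mathcal L}(Q,O).$$

Work on $\Omega$, fix $O$, and put $b=B(1-\gamma)/(2K)$.

If $\|O\|_1<Kh^\tau$, choose $Q=Q^\pi$. Then $\widehat{\mathcal L}(Q,O)\le S(h,b)+bK\sigma_hh^\tau$.

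If $\|O\|_1\ge Kh^\tau$, take $f$ from Lemma 3(a) and choose $Q=Q^\pi-\delta Bh^\zeta f/K$. This function lies in $\mathcal H^\zeta(B)$. By (2),
$$\widehat{\mathcal L}(Q,O)\le|\langle O,\xi\rangle_n|-b\delta h^\zeta\|O\|_1\le S(h,b).$$

Thus $v_n\le S(h,b)+bK\sigma_hh^\tau$ on $\Omega$, and $v_n$ is bounded on $\Omega^c$. Lemmas 1 and 2 give $\mathbb Ev_n\lesssim n^{-1/2}h^{\tau-d/2}$, as claimed. □

### F. Proofs of Proposition 1 and Theorem 2

We may assume $\bar v\le1$. All errors are bounded, so $\Omega^c$ is negligible by Lemma 1. Put $e=\widetilde Q-Q^\pi$ and $V=\widehat{\mathcal L}_\tau(\widetilde Q)+S(h_n,1)$. Then $\mathbb EV\lesssim\bar v$. By (2), every $O\in\mathcal H^\tau(K)$ satisfies
$$\langle O,De\rangle_n\le KV+h_n^\zeta\|O\|_1. \tag{10}$$

(a) Apply Lemma 3(b) to $e/(2B)$. Either $\|e\|_\infty\lesssim h_n^\zeta$, or the last term of (10) can be absorbed into the left side. In the second case $\|e\|_\infty^{(\zeta+\tau+d)/\zeta}\lesssim V$. Jensen's inequality gives the claim.

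(b) By Lemma 3(c) and (10), either $\|e\|_q\lesssim h_n^\zeta$ or $\|e\|_q^q\lesssim V+h_n^\zeta\|e\|_q^{q-1}$. In both cases $\|e\|_q^q\lesssim V+h_n^{\zeta+\tau}$. Take expectations.

(c) Put $\ell=\bar v^{1/(\zeta+\tau)}\ge h_n$. By (H1), $\mathcal H^\zeta(B)$ contains an $\ell^\zeta$-net $\mathcal N$ with $1+\log|\mathcal N|\lesssim\ell^{-d}\le n\ell^{2\zeta}$. For each $Q\in\mathcal N$, Assumption 2 and (H2) give a function $O_Q$ with
$$\|O_Q-(Q-\mathcal T^\pi Q)\|_\infty\lesssim\ell^\zeta,\qquad \|O_Q\|_{[\tau]}\lesssim\ell^{\zeta-\tau}.$$

The variables $\xi_i^Q=R_i+\gamma Q(X_{i+1},\pi)-\mathcal T^\pi Q(Z_i)$ are bounded martingale differences. By Hoeffding's lemma, for a small constant $c>0$,
$$\mathbb E\exp\Big(cn\big[\langle O_Q,\xi^Q\rangle_n-\tfrac14\|O_Q\|_{2,n}^2\big]\Big)\le1 .$$
Hence the maximum $S'$ over $\mathcal N$ of the positive part of the bracket satisfies $\mathbb ES'\lesssim\ell^{2\zeta}$.

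Let $Q$ be a net point nearest to $\widetilde Q$. Then $(D\widetilde Q)_i-R_i$ differs from $O_Q(Z_i)-\xi_i^Q$ by at most $C\ell^\zeta$. Testing against $O_Q$ gives
$$\tfrac34\|O_Q\|_{2,n}^2\le C\ell^{\zeta-\tau}\widehat{\mathcal L}_\tau(\widetilde Q)+S'+C\ell^\zeta\|O_Q\|_{2,n}.$$
It follows that $\mathbb E\|O_Q\|_{2,n}^2\lesssim\ell^{2\zeta}$. The residual $\widetilde Q-\mathcal T^\pi\widetilde Q$ lies in $\mathcal H^\zeta(B+B')$ and is within $C\ell^\zeta$ of $O_Q$. Lemma 3(d) completes the proof of the proposition.

Theorem 2 follows by inserting Theorem 1. It gives $\bar v\lesssim r_n^q$ for fixed $\delta>0$, and $\bar v\lesssim n^{-1/2}$ for $\delta=0$. □

### G. Preliminary Lemma for Theorem 3

*Lemma A.2:* Let $\Gamma_i$ be signed measures on $\mathcal Z$ with total variation at most one, each determined by the $i$th tuple. Put $L(f)=n^{-1}\sum_i(\Gamma_if-\mathbb E\Gamma_if)$. For $s>d/2$,
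$$\mathbb E\sup_{f\in\mathcal H^s(1)}|L(f)|\lesssim n^{-1/2}.$$
Consequently, if $\zeta>d/2$, $Q^\pi\in\mathcal H^\zeta(B)$, and $w$ is a fixed bounded function, then $e=\widehat Q-Q^\pi$ satisfies
$$\langle w,De\rangle_n=\int w\,(e-\gamma P^\pi e)\,d\mu+o_{\mathbb P}(n^{-1/2}). \tag{11}$$
This also holds along sequences of MDPs with common constants.

*Proof:* Choose $t\in(d/2,s)$. On each copy of the cube, expand the periodic extension from (H3) in Fourier modes $\varphi_k$. The series converges absolutely, and the Cauchy–Schwarz inequality gives
$$\sup_{f\in\mathcal H^s(1)}|L(f)|^2\lesssim\sum_k(1+|k|)^{-2t}|L(\varphi_k)|^2 .$$
The covariance bound gives $\mathbb E|L(\varphi_k)|^2\lesssim1/n$, which proves the first claim.

For (11), take $\Gamma_if$ proportional to $w(Z_i)(Df)_i$, and take $s\in(d/2,\zeta)$. By Theorem 2(a) with $\delta=0$, $\|e\|_\infty\to0$ in probability. The compactness in (H3) then gives $\|e\|_{[s]}\to0$ in probability. □

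### H. Proof of Theorem 3

There is one action, so $\mathcal Z=[0,1]^d$. All functions in the construction depend only on $x_1$, and integrals are with respect to Lebesgue measure.

*Step 1: Fixed functions.* Let $\phi$ be smooth with $0\le\phi\le1$, equal to zero on $[0,1/3]$ and to one on $[2/3,1]$. Choose $0<\theta\le(1-\gamma)B/2$ with $\|\theta\phi\|_{[\zeta]}\le B/2$, and put $Q_0=B-\theta\phi$. This function has two properties.

- If $f$ is supported in $[2/3,1]$ and $\|f\|_{[\zeta]}\le\theta$, then $Q_0+f\in\mathcal H^\zeta(B)$.
- If $Q_0+e\in\mathcal H^\zeta(B)$, then $e\le0$ on $[0,1/3]$.

Let $p_0$ be a smooth probability density supported in $(0,1/3)$. Put
$$u=\frac{p_0-1}{\int(p_0-1)^2},\qquad w=p_0+\frac\gamma{1-\gamma},\qquad \epsilon=\frac1{6\|w\|_{[\tau]}} .$$
Then $\int u=0$, $\int wu=1$, and $\int w=1/(1-\gamma)$.

*Step 2: The MDP.* Choose $\psi_0\in C_c^\infty(0,1)$ orthogonal to all polynomials of degree at most $\lceil\tau\rceil$, with $\int\psi_0^2=3$. For an integer $N$, put
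$$\psi(x)=\sum_{k=0}^{N-1}\psi_0\big(3N(x_1-\tfrac23)-k\big).$$
Then $\int\psi=0$ and $\int\psi^2=1$. Scaling and Taylor's theorem give a constant $C_1$ with
$$\|\psi\|_{[\zeta]}\le C_1N^\zeta,\qquad \sup_{O\in\mathcal H^\tau(1)}\Big|\int O\psi\Big|\le C_1N^{-\tau}.$$
Set
$$N=\big\lceil(\theta\sqrt n/\epsilon)^{1/(\zeta+\tau)}\big\rceil,\qquad t=\frac\theta{C_1N^\zeta},\qquad \kappa=\frac1{\gamma t\sqrt n}.$$
Thus $t\asymp n^{-\zeta/(2\zeta+2\tau)}$ and $\kappa\to0$.

Let the transition density from $x$ to $y$ be $1+\kappa u(x)\psi(y)$, so that
$$Pf=\int f+\kappa u\int\psi f .$$
For large $n$ this density lies in $[1/2,3/2]$, which gives geometric mixing uniformly in $n$. The uniform law is stationary because $\int u=0$.

Let $R_i=(Q_0-\gamma PQ_0)(X_i)+\theta s_i$, with independent random signs $s_i$. Then $R_i\in[0,2B]$ and $Q^\pi=Q_0$. The identity $\mathcal T^\pi Q=Q_0+\gamma P(Q-Q_0)$ gives the stated completeness.

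*Step 3: A noise event.* Put $G_n(O)=\sqrt n\langle O,\xi\rangle_n$ and
$$E_n=\Big\{\sup_{O\in\mathcal H^\tau(1)}\Big|G_n(O)-\int Ou\Big|<\epsilon\Big\}.$$
We claim that $\liminf\mathbb P(E_n)>0$.

The conditional variance of $\xi_i$ converges uniformly to $\varsigma^2=\theta^2+\gamma^2\mathrm{Var}_\mu(Q_0)$. Let $W$ be Gaussian white noise of intensity $\varsigma^2$. For fixed $h$, the martingale central limit theorem gives $G_n\circ\Pi_h\Rightarrow W\circ\Pi_h$. By (4), the expected supremum of $|G_n(O-\Pi_hO)|$ is $\lesssim h^{\tau-d/2}$, uniformly in $n$. The same calculation applies to $W$. Hence $G_n\Rightarrow W$ in the supremum norm over $\mathcal H^\tau(1)$.

Choose $h$ so small that $\sup_O|\int(O-\Pi_hO)u|<\epsilon/3$, and that $\sup_O|W(O-\Pi_hO)|<\epsilon/3$ with probability at least $1/2$. The restriction of $W$ to the range of $\Pi_h$ is a nondegenerate finite-dimensional Gaussian, independent of this remainder. With positive probability it satisfies $\sup_O|W(\Pi_hO)-\int u\,\Pi_hO|<\epsilon/3$. The portmanteau theorem proves the claim.

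*Step 4: A competitor with small loss.* The function $Q_0-t\psi$ is feasible by Step 1. Its Bellman residual is
$$-t\psi+\gamma t\kappa u=-t\psi+n^{-1/2}u .$$
Apply Lemma A.2 with $s=\tau$ and $\Gamma_iO$ proportional to $O(Z_i)(D\psi)_i$. Uniformly over $O\in\mathcal H^\tau(1)$,
$$\widehat{\mathcal L}(Q_0-t\psi,O)=-t\int O\psi+n^{-1/2}\Big(\int Ou-G_n(O)\Big)+O_{\mathbb P}(tn^{-1/2}).$$
The first term is at most $\theta N^{-\zeta-\tau}\le\epsilon n^{-1/2}$ in absolute value. Therefore $\sqrt n\,v_n\le2\epsilon+o_{\mathbb P}(1)$ on $E_n$.

*Step 5: Small loss forces large error.* Let $e=\widehat Q-Q_0$. On $E_n$, (2) and Step 4 give
$$\sqrt n\langle w,De\rangle_n\ge G_n(w)-\|w\|_{[\tau]}\sqrt n\,v_n\ge1-3\epsilon\|w\|_{[\tau]}-o_{\mathbb P}(1)=\tfrac12-o_{\mathbb P}(1).$$
On the other hand, $e\le0$ on the support of $p_0$, so
$$\int w(e-\gamma Pe)=\int p_0e-\gamma\kappa\int\psi e\le\frac{\|\psi_0\|_\infty\|e\|_1}{t\sqrt n}.$$
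By (11), these two bounds give
$$\|e\|_1\ge\frac{t}{\|\psi_0\|_\infty}\Big(\frac12-o_{\mathbb P}(1)\Big)\quad\text{on }E_n.$$
This proves the first assertion. The second follows from $\|e-\gamma Pe\|_1\ge(1-\gamma)\|e\|_1$. □

### I. Proof of Corollary 1

We follow the propagation argument of Munos [18]. Write $P_j=P^{\pi_j}$, $P_*=P^{\pi^*}$, and $\varepsilon_j=Q_j-\mathcal T^{\pi_j}Q_j$. Greediness gives
$$Q_j-Q^{\pi_{j+1}}\le(I-\gamma P_{j+1})^{-1}\varepsilon_j,\qquad Q^*-Q^{\pi_{j+1}}\le\gamma P_*(Q^*-Q_j)+\gamma P_{j+1}(Q_j-Q^{\pi_{j+1}}).$$
Since $Q_j-Q^{\pi_j}=(I-\gamma P_j)^{-1}\varepsilon_j$, it follows that
$$0\le Q^*-Q^{\pi_{j+1}}\le\gamma P_*(Q^*-Q^{\pi_j})+\gamma\big[P_*(I-\gamma P_j)^{-1}+P_{j+1}(I-\gamma P_{j+1})^{-1}\big]|\varepsilon_j| .$$

Iterate this inequality and expand the inverses. Then $Q^*-Q^{\pi_J}$ is at most $C\gamma^{J-1}$ plus, for each $m\ge1$, at most $2m$ terms of the form $\gamma^mP^{(1)}\cdots P^{(m)}|\varepsilon_j|$. A product of $m$ kernels has operator norm at most:

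- $1$ in the supremum norm;
- $c_{\mu,\mu}(1)^{m/q}$ on $L^q(\mu)$;
- $c_{\nu,\mu}(m)^{1/2}$ from $L^2(\mu)$ to $L^2(\nu)$.

In the first two cases, $\|\varepsilon_j\|\le2\|Q_j-Q^{\pi_j}\|$. Apply Theorem 2 conditionally on $\pi_j$ and sum over $m$. □

### J. Proof of Corollary 2

Let $e=\widehat Q-Q^\pi$. The definition of $w$ gives $\nu(e)=\int w(e-\gamma P^\pi e)\,d\mu$. By (2), (11), and Theorem 1,
$$|\nu(e)-\langle w,\xi\rangle_n|\le\|w\|_{[\tau]}v_n+o_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(n^{-1/2}).$$
The variables $w(Z_i)\xi_i$ are bounded, stationary, and ergodic martingale differences. The central limit theorem completes the proof. □
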